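# The Optimal Linear Programming Bound for Asymmetric Quantum Codes and an Obstruction Beyond the MacWilliams Identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Yang and Yau introduced the double and complete weight enumerators of a qubit code and derived from them a linear program for asymmetric codes. We determine its asymptotic optimum, using Salmon's solution of the classical program. Every asymmetric qubit code, additive or not and degenerate or not, with relative distances $\delta_x,\delta_z\in(0,1/2)$ has rate at most $\max\{0,J(\delta_x)+J(\delta_z)-1\}+o(1)$, where $J$ is the exponent of Delsarte's binary bound. We then prove a nonlinear inequality for the enumerators. It shows that every long code of dimension at least two has an undetectable error whose $X$-weight and $Z$-weight sum to at most $(1-2/\pi-c)n$, for an absolute constant $c>0$ that we do not compute. The MacWilliams constraints cannot give any constant below $1-2/\pi$ for this sum.

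## I. Introduction

A qubit suffers bit flips and phase flips, often at very different rates. Asymmetric quantum codes therefore have two distances, $d_x$ and $d_z$ [1]–[3]. The basic question is how large the dimension $K$ can be when both distances grow linearly with the length $n$.

For classical codes, Delsarte [4] turned the MacWilliams identity into a linear program, from which McEliece, Rodemich, Rumsey and Welch [5] obtained their two bounds. These were improved in 2026 [6]–[8]. Salmon [9], [10] then found the exact exponent $J(\delta)$ of the program. In particular,
$$J(\delta_*)=\tfrac12,\qquad \delta_*=\tfrac12-\tfrac1\pi=0.18169\ldots,$$
and $J(\delta)<1/2$ for $\delta>\delta_*$.

Shor and Laflamme [11] and Rains [12] developed the quantum MacWilliams identities. For symmetric quantum codes, Ashikhmin and Litsyn [13] proved the first linear programming bound. Further bounds are due to Rains [14], who used shadow enumerators, and to Zhang and Chen [15], who control the loss from degeneracy in certain ranges.

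Hu, Yang and Yau [16] extended the method to asymmetric codes. For $\delta_x,\delta_z\le0.1865$ they state
$$\frac{\log K}{n}\le H\Big(\tfrac12-\sqrt{\delta_x(1-\delta_x)}\Big)+H\Big(\tfrac12-\sqrt{\delta_z(1-\delta_z)}\Big)-1+o(1),\tag{1.1}$$
where $H$ is the binary entropy. Their proof has a gap. The test polynomial is a product of two classical ones, so it takes positive values where both factors are negative, which their key inequality forbids. This is a real difficulty, because Schrijver's variant of the Lovász number, of which Delsarte's bound is an instance, is not multiplicative in general [17]. Degeneracy is a second difficulty.

Our first purpose is to overcome both. Theorem 9 proves (1.1) for all relative distances in $(0,1/2)$ and all codes with $K\ge2$, with each entropy replaced by the smaller quantity $J$. It also shows that the key inequality of [16] can give no better rate.

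Our second purpose is to show that actual codes obey more than these linear constraints. Theorem 2 gives an inequality between the double and complete weight enumerators. Theorem 12 uses it to pass the linear programming threshold for the total weight $w_X+w_Z$, which is the weight suited to independent bit and phase flips of equal probability. Neither result assumes additivity or purity.

The paper is arranged as follows. Section II gives definitions and the key inequality. Section III proves the new inequality for enumerators. Section IV constructs two families of test functions. Section V derives the upper bounds.

## II. Asymmetric quantum codes and the key inequality

We write $\log$ for the base 2 logarithm and $|x|$ for Hamming weight. For functions on $\mathbb F_2^N$ put
$$\hat F(k)=2^{-N/2}\sum_x(-1)^{k\cdot x}F(x),\qquad \langle F,h\rangle=\sum_xF(x)h(x),\qquad F[\tau]=\sum_xF(x)\tau^{|x|}.$$
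A function is *radial* if it depends only on the weight. It is *doubly positive* if $F\ge0$ and $\hat F\ge0$. Products of doubly positive functions are doubly positive.

Let $T_p$ be convolution with independent bit flips of probability $p\in[0,1]$, and let $U_\rho$ be multiplication by $\rho^{|x|}$. Then $\widehat{T_pF}=U_{1-2p}\hat F$. If a sum of independent Bernoulli variables has an integer mean, that mean is a mode [18]. This gives the following fact.

**(S)** If $j\le w\le N-j$, then some $T_p$ moves at least a fraction $1/(N+1)$ of the mass at weight $j$ to weight $w$.

A quantum code $Q$ is a $K$-dimensional subspace of $(\mathbb C^2)^{\otimes n}$, with projection $P$. For $a,b\in\mathbb F_2^n$, the error $e=i^{a\cdot b}X(a)Z(b)$ has $w_X(e)=|a|$ and $w_Z(e)=|b|$. It is *detectable* if $PeP$ is a multiple of $P$. An $((n,K,d_z/d_x))$ code detects every error in the *box* $|a|<d_x$, $|b|<d_z$.

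Define
$$A(a,b)=K^{-2}\,|\operatorname{Tr}(eP)|^2,\qquad A^\perp(a,b)=K^{-1}\operatorname{Tr}(ePe^\dagger P).$$
Summing over errors with given $(w_X,w_Z)$ yields the double weight distributions of [16]. Summing over errors with given numbers of $\sigma_x,\sigma_y,\sigma_z$ yields the complete ones. We use the standard relations [11]–[13], [16]
$$0\le A\le A^\perp,\qquad A(0,0)=A^\perp(0,0)=1,\qquad \widehat{A^\perp}(a,b)=K\,A(b,a),\tag{2.1}$$
together with $A=A^\perp$ at detectable errors. We call these the *MacWilliams constraints*. They contain the MacWilliams identities for both enumerators, and they show that $A$ and $A^\perp$ are doubly positive.

**Lemma 1 (key inequality [16]).** Let $f(a,b)$ depend only on $(|a|,|b|)$, and let $\kappa>0$. Suppose that

1. $\hat f\ge0$ and $\hat f(0,0)>0$;
2. $f\le0$ outside the box;
3. $f(a,b)\le\kappa\hat f(b,a)$ in the box.

Then every $((n,K,d_z/d_x))$ code has $K\le\kappa$.

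*Proof.* We have $K\sum A(a,b)\hat f(b,a)=\langle A^\perp,f\rangle\le\kappa\sum A(a,b)\hat f(b,a)$, and the sum is positive. ∎

The version in [16] also assumes $f>0$ in the box, which is not needed. Let $\kappa_n(d_x,d_z)$ be the infimum of the values of $\kappa$ allowed by Lemma 1.

## III. A new inequality for weight enumerators

Regard $A$ and $A^\perp$ as functions on $\mathbb F_2^{2n}$. In the notation of [16], $A[\tau]$ is the value $C(1,\tau,1,\tau)$ of the double weight enumerator. Put $\rho=1/25$ and
$$\Lambda=\sum_vA(v,v)\rho^{|v|}.$$
This is the value $D(0,\rho,0,1)$ of the complete weight enumerator, and it involves only errors built from $\sigma_y$.

**Theorem 2.** There is an absolute constant $C$ with the following property. For every code of length $n$ and dimension 2, for $F\in\{A,A^\perp\}$, and for $z=|\tau-i|\le1/C$,
$$|F[\tau]|\le Cn\,2^{-n}\,|1-i\tau|^{2n}\,e^{Cnz^3}\Lambda^{Cz}.$$

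The important feature is that the exponent $z^3$ has order higher than two.

*Proof.* By continuity we may assume $z>0$.

*Step 1: a family of norms.* For $\varphi:\mathbb F_2^n\to\mathbb C$ and $0\le s\le1$, put
$$\tilde\varphi(v)=\sum_x(-1)^{v\cdot x}\varphi(x),\qquad \|\varphi\|_{(s)}^2=\sum_vs^{|v|}|\tilde\varphi(v)|^2 .$$
This quadratic form has the nonnegative kernel $\prod_k(1+s(-1)^{x_k+x'_k})$. So the norm is translation invariant, and $|\varphi|\le f$ implies $\|\varphi\|_{(s)}\le\|f\|_{(s)}$.

For $f\ge0$ and $\vartheta=200z$ we have
$$\|f\|_{(4z)}^2\le\Big(\sum f\Big)^{2(1-\vartheta)}\|f\|_{(\rho)}^{2\vartheta}.\tag{3.1}$$
To see this, let $h$ be $2^nf$ smoothed by noise of correlation $\sqrt\rho$. Under the uniform probability measure, $\|h\|_1=\sum f$ and $\|h\|_2=\|f\|_{(\rho)}$. Bonami's inequality [19] says that noise of correlation $\sqrt s$ is a contraction from $L^{1+s}$ to $L^2$. Hence $\|f\|_{(4z)}\le\|h\|_{1+100z}$. Hölder's inequality and $\|h\|_1\le\|h\|_2$ now give (3.1).

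*Step 2: two copies in the $\sigma_y$ basis.* Let $\psi_1,\psi_2$ be an orthonormal basis of the code, and let
$$R=I\otimes I+\tau(\sigma_x\otimes\sigma_x+\sigma_z\otimes\sigma_z)+\tau^2\sigma_y\otimes\sigma_y .$$
Then
$$A[\tau]=\tfrac14\sum_{k,l}\langle\psi_k\psi_l|R^{\otimes n}|\psi_k\psi_l\rangle,\qquad A^\perp[\tau]=\tfrac12\sum_{k,l}\langle\psi_k\psi_l|R^{\otimes n}|\psi_l\psi_k\rangle .$$
It suffices to bound one matrix element.

Use the eigenbasis of $\sigma_y$. On two equal bits, $R$ acts as $1+\tau^2$. On two unequal bits, it acts as $(1-\tau^2)I+2\tau\,\mathrm{SWAP}$. Index the basis of two copies by $(x,\,x+\mathbf 1+u)$, so that $u$ marks the equal bits.

Define the probability distribution
$$\nu(x)=\tfrac14\big(P(x,x)+P(x+\mathbf1,x+\mathbf1)\big).$$
It satisfies $\tilde\nu(v)^2\le A(v,v)$, so $\|\nu\|_{(\rho)}^2\le\Lambda$. Call $\varphi$ *$u$-admissible* if $|\varphi(x)|\le\sqrt{\nu(x)\nu(x+u)}$. By the arithmetic–geometric mean inequality, such a function satisfies
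$$\sum|\varphi|\le1,\qquad \|\varphi\|_{(\rho)}^2\le\Lambda.\tag{3.2}$$

The matrix element equals $16\sum_u\Theta_u$, where
$$\Theta_u=\sum_{x,x'}\varphi_u(x)\,r_u(x+x')\,\varphi_u'(x')$$
and $\varphi_u,\varphi_u'$ are $u$-admissible. The function $r_u$ is a product over coordinates. Its factor takes the values $(1-\tau^2,\,2\tau)$ outside $u$ and $(1+\tau^2,\,0)$ on $u$.

*Step 3: two bounds on $r_u$.* The numbers $1-\tau^2$ and $-2i\tau$ have sum $(1-i\tau)^2$, and their difference has modulus $z^2$. Therefore
$$\alpha:=\tfrac12\big(|1-\tau^2|+2|\tau|\big)=\tfrac12|1-i\tau|^2\,(1+O(z^4)).\tag{3.3}$$
Fix $j$, let $|u|=j$, and put $\beta=\alpha^n(2z)^j$. Since $|1+\tau^2|\le3z$ and $\alpha$ is close to 2,
$$|r_u(x)|\le\beta\prod_k\big(1+s_0(-1)^{x_k}\big),\qquad s_0=\frac{|1-\tau^2|-2|\tau|}{2\alpha}=O(z^2).\tag{3.4}$$

Next,
$$(1-\tau^2,2\tau)=\tfrac12(1-i\tau)^2\,(1,i)+\tfrac i2(\tau-i)^2\,(i,1),\qquad (1,0)=\tfrac12(1,i)-\tfrac i2(i,1).$$
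So $r_u$ is a combination of translates of $\omega(x)=i^{|x|}$, and the moduli of the coefficients sum to at most $\beta e^{nz^2}$.

We have $\omega(x+x')=\omega(x)\omega(x')(-1)^{x\cdot x'}$. Hence, for fixed $x$ and admissible $\varphi$, the function $v\mapsto|(\omega*\varphi)(x+v)|$ equals $|\tilde\varphi_1(v)|$ for another admissible $\varphi_1$. By (3.2) and the triangle inequality,
$$\sum_v\rho^{|v|}|(r_u*\varphi)(x+v)|^2\le\beta^2e^{2nz^2}\Lambda\qquad\text{for all }x.\tag{3.5}$$

*Step 4: restriction to a sparse set.* Put $B=\binom nj$ and
$$S_u=\{|r_u*\varphi_u'|>\beta/B\},\qquad S_u'=\{|r_u*(\varphi_u1_{S_u})|>\beta/B\}.$$
Replace $\varphi_u$ by $\varphi_u1_{S_u}$, and then $\varphi_u'$ by $\varphi_u'1_{S_u'}$. By (3.2), this changes $\Theta_u$ by at most $2\beta/B$.

Let $S$ be the union of $S_u$, $S'_u$, $S_u+u$ and $S_u'+u$ over all $u$ of weight $j$. By (3.5),
$$\sum_v\rho^{|v|}1_S(x+v)\le\Gamma:=4B^3e^{2nz^2}\Lambda\qquad\text{for all }x.\tag{3.6}$$
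Put $\chi=\sqrt\nu\,1_S$ and $t(v)=\sum_x\chi(x)\chi(x+v)\in[0,1]$. Both restricted functions are bounded by the $u$-admissible function $\chi(x)\chi(x+u)$. So (3.4), (3.1) and (3.2) give
$$|\Theta_u|\le\beta\big(2/B+t(u)^{2(1-\vartheta)}\Lambda^\vartheta\big)\le\beta\,\Gamma^\vartheta\big(3/B+t(u)^2\big).$$

*Step 5: summation.* We have $t=\tilde f$ for $f=2^{-n}\tilde\chi^2\ge0$, and $\sum f=t(0)\le1$. By (3.6),
$$\|f\|_{(\rho)}^2\le\sum_v\rho^{|v|}t(v)\le\sum_x\chi(x)^2\sum_v\rho^{|v|}1_S(x+v)\le\Gamma .$$
Now (3.1) gives $\sum_{|u|=j}t(u)^2\le(4z)^{-j}\Gamma^\vartheta$. Hence
$$\sum_{|u|=j}|\Theta_u|\le4\alpha^n2^{-j}\Gamma^{2\vartheta}.$$
Finally,
$$2^{-j}B^{6\vartheta}\le\big(1+2^{-1/(6\vartheta)}\big)^{6\vartheta n}=e^{O(nz^3)}.$$
Summing over $j$ and using (3.3) proves the theorem. ∎

## IV. Test functions

### A. Functions obtained from the classical optimum

Let $\mathrm{LP}_n(d)$ be the maximum of $\sum F$ over doubly positive $F$ on $\mathbb F_2^n$ with $F(0)=1$ and $F(x)=0$ for $0<|x|<d$.

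**Theorem 3 (Salmon [9], [10]).** For $0<\delta<1/2$, the limit $J(\delta)=\lim n^{-1}\log\mathrm{LP}_n(\lceil\delta n\rceil)$ exists. For each $\varepsilon>0$ there is $\delta'<\delta$ such that, for large $n$, some nonzero radial doubly positive $q$ has these two properties:

- $(\delta'n-|x|)\,q(x)$ has nonnegative Fourier transform;
- $\sum q\ge2^{n(1-J(\delta)-\varepsilon)}q(0)$.

This statement combines two results. By [10, Theorem 1.1 and Remark 1.2], also stated in [20, Corollary 3.4], $J(\delta)$ is the infimum of the Holevo information of symmetric binary classical–quantum channels whose pretty good measurement has error below $\delta$. Such a channel has outputs $\varrho$ and $U\varrho U$ for a unitary involution $U$, and corresponds to the Horn pair $\frac12\varrho^{1/2}(I\pm U)\varrho^{1/2}$ of [8], [9]. For this pair, $q$ is the kernel (2.34) of [9], obtained from Theorem 2.20 there and normalized as in the proof of Theorem 2.11 there.

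**Lemma 4.** Fix $0<\delta<1/2<\beta<1$ and $\varepsilon>0$. For large $n$ there is a radial doubly positive $g$ with $g(0)=1$ and $\hat g(0)\ge2^{n(1/2-J(\delta)-2\varepsilon)}$ such that, uniformly over doubly positive $F$:

1. $\sum_{|x|\ge\delta n}F(x)g(x)\le o(1)\langle F,g\rangle$;
2. $\sum_{|x|\ge\beta n}F(x)\hat g(x)\le o(1)\langle F,\hat g\rangle$;
3. for $\delta n\le w\le(1-\delta)n$, the average of $F$ at weight $w$ is at most $2(n+1)^2\langle F,g\rangle/\sum g$.

*Proof.* Take $q$ from Theorem 3, and fix $\lambda=1-2p<1$ close to 1. Put $q_1=T_pq$, and let $g$ be $U_\lambda q_1$ scaled so that $g(0)=1$. The bound on $\hat g(0)$ follows from $q_1(0)\le q(0)$ and $\sum U_\lambda q_1\ge\lambda^n\sum q$.

The first property of $q$ says that $\sum_l\hat q(k+e_l)\ge(1-2\delta')n\,\hat q(k)$, where the $e_l$ are the unit vectors. Since $\hat q_1=U_\lambda\hat q$, the function $q_1$ has the same property with $\delta''$ in place of $\delta'$, where $1-2\delta''=\lambda(1-2\delta')$. We may assume $\delta''<\delta$.

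By Parseval's identity, the measure $Fq_1$ has mean weight at most $\delta''n$. Jensen's inequality gives $\langle F,U_\lambda q_1\rangle\ge\lambda^{\delta''n}\langle F,q_1\rangle$. Weights at least $\delta n$ contribute at most $\lambda^{\delta n}\langle F,q_1\rangle$. This proves 1.

The operator $T_pU_\lambda$ takes $\hat q$ to a multiple of $\hat g$. It is a tensor power of a $2\times2$ matrix whose entries are strictly positive both before and after Fourier conjugation. The same holds for $U_\mu^{-1}T_pU_\lambda$ if $\mu<1$ is close to 1. So $\hat g=U_\mu q_2$ with $q_2$ doubly positive. The doubly positive measure $Fq_2$ has mean weight at most $n/2$, and the preceding argument proves 2.

By 1 with $F=1$, some weight $j<\delta n$ carries at least a fraction $1/(2n+2)$ of $\sum g$. Apply (S) and the inequality $\langle F,T_{p'}g\rangle=\langle\hat F,U_{1-2p'}\hat g\rangle\le\langle F,g\rangle$ to obtain 3. ∎

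### B. A potential on the half-disk

We now identify a radial function $h$ on $\mathbb F_2^N$ with the polynomial $M(t)=h[t]=\sum m_wt^w$, and write $\langle F,M\rangle$ for $\langle F,h\rangle$. With $\iota(t)=(1-t)/(1+t)$, the Fourier transform becomes
$$\hat M(t)=2^{-N/2}(1+t)^NM(\iota t).$$
Put $s(t)=\frac12\ln(1+|t|^2)$. Then $|\hat M|e^{-Ns}=(|M|e^{-Ns})\circ\iota$.

The map $\iota$ preserves $\Omega=\{|t|<1,\ \operatorname{Re}t>0\}$ and exchanges its arc and its diameter. The use of a Dirichlet problem on this half-disk is due to Salmon [9], following the Euclidean argument in [6]. Define
$$\xi(t)=\frac12-\frac12\Big(1-\frac4\pi\arctan t\Big)\frac{1+t^2}{1-t^2},\qquad \Psi(t)=\int_0^t\xi(\zeta)\frac{d\zeta}{\zeta}.$$
The function $\xi$ is holomorphic near $\overline\Omega\setminus\{\pm i\}$. It satisfies $\xi(0)=0$, $\xi'(0)=2/\pi$ and $\xi(1)=\delta_*$. At small distance $d$ from $\pm i$,
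$$\xi-\tfrac12=O(d\ln(1/d)).\tag{4.1}$$
Let $\Phi_0=\operatorname{Re}\Psi-s$ on $\overline\Omega$, and $\Phi_0=0$ elsewhere.

**Lemma 5.** The function $\Phi_0$ vanishes on $\partial\Omega$, is positive in $\Omega$, and is invariant under $\iota$. We have $\operatorname{Im}\xi>0$ in the upper half of $\Omega$, and $\xi'>0$ on $[0,1)$. Moreover, $\Phi_0(re^{i\theta})<\Phi_0(r)$ for $0<r<1$ and $0<|\theta|\le\pi$.

*Proof.* On the two parts of the boundary,
$$\xi(iy)=\frac{y^2}{1+y^2}+\frac{2i}{\pi}\,\frac{1-y^2}{1+y^2}\operatorname{artanh}y,\qquad \xi(e^{i\theta})=\frac12-\frac{\cot\theta}{\pi}\operatorname{artanh}(\sin\theta).$$
Since $r\partial_r\operatorname{Re}\Psi=\operatorname{Re}\xi$ and $\partial_\theta\operatorname{Re}\Psi=-\operatorname{Im}\xi$, it follows that $\Phi_0=0$ on $\partial\Omega$. In $\Omega$, the function $\Phi_0$ is strictly superharmonic and $\Phi_0\circ\iota-\Phi_0$ is harmonic. This gives positivity and invariance.

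The harmonic function $\operatorname{Im}\xi$ is nonnegative on the boundary of the upper quarter-disk and vanishes on $[0,1]$. The maximum principle and Hopf's lemma give the remaining assertions. ∎

We shall lower the slope $\xi(1)=\delta_*$ by allowing the potential to rise on a short arc near $i$. For small $\gamma>0$ put
$$I=(\pi/2-2\gamma,\ \pi/2-\gamma),\qquad \omega=\gamma^{3/4}.$$
Below, *symmetric* means invariant under $\iota$ and under complex conjugation. The letter $C$ denotes constants that may depend on $\gamma$ but not on the later parameter $\eta$.

**Lemma 6.** For small $\gamma$ there is $\varepsilon\in(0,\gamma)$ with the following property. For all sufficiently small $\eta>0$ there are $r_1\in(1,1+\eta)$ and a continuous symmetric function $\Phi$ on the Riemann sphere such that $V=\Phi+s$ is subharmonic and:

1. $|\Phi-\Phi_0|\le C\eta$, $\Phi(0)=\Phi(1)=0$, and $\max_{|t|=1/r}\Phi(t)<\Phi(r)$ for $0\le r\le0.9$.
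2. $V$ is harmonic near $[0,r_1]$. The function $\mu(r)=rV'(r)$ satisfies $\mu'>0$ on this interval, and $\mu(r_1)<\delta_*$.
3. $V(re^{i\theta})<V(r)$ for $0<r\le r_1$ and $0<|\theta|\le\pi$, except possibly when $r>1-\varepsilon$ and $|\theta|\in I$.
4. If $|\theta|\in\overline I$, then $V(re^{i\theta})-(\frac12-\frac\omega4)\ln r$ is increasing for $1-2\varepsilon\le r\le r_1$.

*Proof.* We first construct a smooth symmetric function $G$ on the sphere, harmonic near $\overline\Omega$, with
$$G(1)=0,\quad\partial_rG(1)<0,\quad\partial_\theta^2G(1)<0,\quad G(e^{i\theta})<0\ \text{ if }0<|\theta|\le\pi,\ |\theta|\notin I.\tag{4.2}$$
Take $\zeta=e^{i\theta_0}$ with $\theta_0\in I$. For $R\ge1$, let $k_R$ be the sum of the images of
$$\operatorname{Re}\Big(\frac{R\zeta+t}{R\zeta-t}-\frac{R\bar\zeta-t}{R\bar\zeta+t}\Big)$$
under the four symmetries. The function $k_1$ is positive in $\Omega$ and vanishes on $\partial\Omega$ away from its poles. So $\partial_rk_1(1)<0$ by Hopf's lemma. Put
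$$G=k_R-k_R(1)+a\big(\operatorname{Re}(t+\iota t)-1\big).$$
On the arc, the last term equals $a(\cos\theta-1)$. On the part of the arc where $|\theta|\notin I$, the function $k_R$ is even in $\theta$ and tends to zero in $C^2$ as $R\downarrow1$. Choose $a>0$ small, and then $R>1$ close to 1. This gives (4.2) for $|\theta|\le\pi/2$. A symmetric cutoff joining $G$ to the constant $-1$ outside a small neighborhood of $\overline\Omega$ gives the rest.

Let $\Omega'$ be the union of $\Omega$, a small disk about 1, and the image of that disk under $\iota$. Choose the disk so that $G$ is harmonic on $\Omega'$ and $\operatorname{Re}\Psi-s<0$ on $\Omega'\setminus\overline\Omega$. This is possible because $\xi(1)<1/2$. Let $\chi\ge0$ be smooth, symmetric, compactly supported in the two disks, and positive at 0 and 1. Define
$$\Phi=\eta G+\max\{\operatorname{Re}\Psi-s,\,-\eta\chi\}\ \text{ on }\Omega',\qquad\Phi=\eta G\ \text{ elsewhere}.$$

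The Laplacian of $s$ is a positive multiple of spherical area. So $s+\eta G-\eta\chi$ is subharmonic for small $\eta$. On $\Omega'$, the function $V$ is the maximum of this function and the harmonic function $V_1=\operatorname{Re}\Psi+\eta G$, and $V_1$ is no larger on $\partial\Omega'$. Hence $V$ is subharmonic. Also $V=V_1$ near $[0,1]$.

The first two assertions of 1 are immediate. For small $r$, the third follows from $\Phi(r)\ge0$ and $G(\infty)=G(-1)<0$. For the remaining $r\le0.9$, it follows from $\Phi_0(r)>0$.

Near $[0,1]$, write $-\partial_\theta V_1/\operatorname{Im}t=q_0+\eta q_1$, with $q_0,q_1$ continuous and independent of $\eta$. On the real axis this quotient equals $\mu'$. By Lemma 5, $q_0>0$ on $[0,1)$, and $q_0\ge0$ in the closed unit disk near 1. By (4.2), $q_1(1)>0$. So for small $\eta$ the quotient is positive on a fixed set
$$W=\{|t|<r_0\}\cup\{|t|\le1,\ |\arg t|<\theta_1\}.$$
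Also $\mu(1)=\delta_*+\eta\,\partial_rG(1)<\delta_*$. This proves 2 on $[0,1]$. It also proves 3 on $W$, since for small $r_0$ the other branch $\eta(G-\chi)$ of $\Phi$ is negative on $|t|<r_0$.

Choose $\varepsilon$ so that $G(re^{i\theta})<G(r)$ whenever $1-\varepsilon\le r\le1$, $|\theta|\ge\theta_1$ and $|\theta|\notin I$. At these points, 3 follows from $\Phi_0(re^{i\theta})\le\Phi_0(r)$. On the compact set $r_0\le r\le1-\varepsilon$, $|\theta|\ge\theta_1$, it follows from the strict inequality in Lemma 5. Since $\mu'(1)>0$, assertions 2 and 3 extend by continuity to some $r_1>1$.

In the region of 4, (4.1) gives $r\partial_rV=\frac12+O(\gamma\ln(1/\gamma))+O(C\eta)$ for $r\ne1$. The error is less than $\omega/4$, which proves 4. ∎

### C. A comparison inequality

For a doubly positive $F$ on $\mathbb F_2^N$, define
$$L(F)=\max_{2/5\le y\le3/5}\langle F,(1-y+yt)^N\rangle=2^{-N/2}\sum_k\hat F(k)5^{-|k|}.$$
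Given a constant $C_0$, consider the condition
$$|F[\tau]|\le N^{C_0}|1-i\tau|^Ne^{C_0N|\tau-i|^3}L(F)\qquad\text{for }|\tau-i|\le1/C_0.\tag{4.3}$$

**Theorem 7.** For every $C_0$ there are $\delta<\delta_*$ and an integer $\ell$ with the following property. For every large multiple $N$ of $\ell$, there are polynomials $M_+$ and $M'_+$ of degree at most $\delta N$, with nonnegative coefficients and positive constant terms, such that
$$\langle F,M_+\rangle=(1+o(1))\,\langle\hat F,M_+'\rangle.$$
This holds uniformly over nonzero doubly positive $F$ for which both $F$ and $\hat F$ satisfy (4.3).

*Proof.* We choose $\gamma$ small, then $\eta$ small, then $\ell$ large, and finally let $N\to\infty$. The letter $c$ denotes positive constants independent of $N$. Steps 1 and 2 adapt the method of De Angelis [21] and of Bergweiler and Eremenko [22] for passing from potentials to polynomials with positive coefficients.

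*Step 1: the polynomial.* Take $V$ from Lemma 6. Up to a constant, $\Phi$ is the integral of the logarithm of chordal distance against the Riesz measure of $V$, which is a symmetric probability measure. Approximate this measure weakly by conjugation-invariant uniform measures on $\ell$ points of its support. Let $p$ be a suitably normalized real polynomial with these zeros, positive on $[0,1]$.

As $\ell\to\infty$, we have $\ell^{-1}\ln|p|\le V+o(1)$ uniformly. This follows from Dini's theorem applied to the truncated logarithmic kernel, since $\Phi$ is continuous. Near $[0,r_1]$, the functions $\ell^{-1}\ln|p|$ converge to $V$ with all derivatives. By symmetry, the same holds for $\hat p$.

Fix a large $\ell$. Then assertions 2 and 3 of Lemma 6 hold for $\ell^{-1}\ln|p|$, by convergence of derivatives near the segment and by compactness elsewhere. Put
$$M=p^{N/\ell},\qquad\mu_p(r)=\frac{rp'(r)}{\ell\,p(r)},\qquad\delta_1=\mu_p(r_1)<\delta_*,\qquad M_+=\sum_{w\le\delta_1N}m_wt^w.$$
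Define $M'_+$ in the same way from $\hat M=\hat p^{N/\ell}$. Steps 2–5 apply to both polynomials.

*Step 2: the coefficients.* For $w\le(1-\omega)N/2$, apply Cauchy's formula on a circle of radius $r\le r_1$. If $r>1-\varepsilon$, replace the two arcs $|\theta|\in I$ by detours that run radially inward to radius $1-2\varepsilon$, along that circle, and back.

On the detours,
$$|M(t)t^{-w}|\le e^{-cN}M(r)r^{-w}.$$
On the radial parts, this follows from assertions 3 and 4. On the inner arcs, assertion 4 gains at least $\omega\varepsilon/4$ in the exponent, while assertion 1 and Lemma 5 limit the loss to $2C\eta$.

On the rest of the contour,
$$|M(re^{i\theta})|\le M(r)e^{-cNr\theta^2}.$$
This follows from $\mu_p'>0$ near the segment and from assertion 3 elsewhere.

For $1\le w\le\delta_1N$, choose $r$ with $\mu_p(r)=w/N$. Then $Nr\asymp w$, and near $\theta=0$,
$$\ln M(re^{i\theta})-iw\theta=\ln M(r)-\tfrac12Nr\mu_p'(r)\theta^2+O(Nr|\theta|^3).$$
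Laplace's method gives $m_w\sim M(r)r^{-w}(2\pi Nr\mu_p'(r))^{-1/2}$, uniformly as $w\to\infty$. For bounded $w$, direct expansion gives $m_w\sim M(0)(N\mu_p'(0))^w/w!$. Thus, for large $N$,
$$m_w\ge cN^{-1/2}M(r)r^{-w}>0\qquad(0\le w\le\delta_1N),\tag{4.4}$$
where $M(r)r^{-w}$ means $M(0)$ if $w=0$.

Using $r=r_1$ and the fact that $\mu_p<\delta_1$ on $[1,r_1)$, we also get
$$|m_w|\le e^{-cN}M(1)\qquad(\delta_1N<w\le(1-\omega)N/2).\tag{4.5}$$
Finally, $\Phi\le C\eta$ for $|t|\ge1$. Cauchy's estimate on circles of radius at least 1 gives
$$|m_w|\le e^{C\eta N}M(1)\ \text{ for all }w,\qquad |m_w|\le e^{C\eta N}2^{NH(w/N)/2}\ \text{ for }w\ge N/2.\tag{4.6}$$
Here $M(1)\ge e^{-\eta N}2^{N/2}$.

*Step 3: domination.* Write $R\preceq\lambda$ if the moduli of the coefficients of $R$ are bounded by the coefficients of a sum $\sum_k\lambda_kT_{p_k}M_+$ with $\lambda_k\ge0$ and $\sum\lambda_k\le\lambda$. This relation is preserved by every $T_x$ with $0\le x\le1$, because these operators are closed under composition. It is also preserved by $U_\rho$ for $|\rho|\le1$. For $F\ge0$, it implies
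$$|\langle F,R\rangle|\le\lambda S(F),\qquad S(F):=\max_{0\le x\le1}\langle F,T_xM_+\rangle .$$
Call $R$ *negligible* if $R\preceq e^{-cN}$.

Let $j=\lfloor\mu_p(1)N\rfloor$. By (4.4), $m_j\ge cN^{-1/2}M(1)$. So (S) and the reversal $T_1$ give
$$M(1)t^w\preceq N^2\quad(j\le w\le N-j),\qquad m_wt^w\preceq1,\quad m_wt^{N-w}\preceq1\quad(w\le j).\tag{4.7}$$

We claim that
$$M(1)(1-y+yt)^N\preceq N^3\qquad(2/5\le y\le3/5).\tag{4.8}$$
For $0\le r\le1$, we have $0\le\mu_p(r)<1/5$, and $(M(0)/M(1))^{1/N}$ is close to $2^{-1/2}$. Therefore
$$\big(M(r)/M(1)\big)^{1/N}\ge\max\{r^{1/5},\,0.7\}\ge0.6+0.4r\ge1-y+yr.$$
By (4.4), each coefficient of weight $w\le j$ in (4.8) is $O(N^{1/2})m_w$. Weights $w\ge N-j$ are symmetric to these, and (4.7) handles the remaining weights. This proves (4.8). In particular,
$$M(1)L(F)\le N^3S(F).\tag{4.9}$$

Next we show that every term $m_wt^w$ with $w>\delta_1N$ and $|w/N-\frac12|\ge\omega/2$ is negligible. For $w\le N-j$, this follows from (4.5)–(4.7), since $C\eta\ll\omega^2$. For $w>N-j$, it suffices to show $|m_w|\le e^{-cN}m_{N-w}$. Let $\mu_p(r)=1-w/N$.

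- If $r\le0.9$, use Cauchy's estimate on $|t|=1/r$, the last part of assertion 1, and (4.4).
- If $r>0.9$, then $m_{N-w}\ge2^{0.46N}$ by (4.4), while $|m_w|\le2^{0.35N}$ by (4.6).

*Step 4: the middle weights.* Put
$$b_w=(N+1)\int_{|y-1/2|\le\omega}\binom Nwy^w(1-y)^{N-w}\,dy,\qquad M_*=\sum_wb_wm_wt^w.$$
The same integral over $[0,1]$ equals 1, and the integrand is at most $e^{-2N(y-w/N)^2}$. So $b_w$ is exponentially small for $w\le\delta_1N$. Also $1-b_w\le(N+1)e^{-\omega^2N/2}$ for $|w/N-\frac12|\le\omega/2$. By Step 3 and (4.6), the polynomial $M-M_+-M_*$ is negligible.

With $\zeta=r_1e^{i\theta}$, Cauchy's formula gives
$$M_*(t)=\frac{N+1}{2\pi}\int_{|y-1/2|\le\omega}\int_{-\pi}^{\pi}M(\zeta)\,(1-y+yt/\zeta)^N\,d\theta\,dy .$$
If $|\theta|\notin I$, then $|M(\zeta)|\le M(r_1)\le r_1^{N/5}M(1)$. Also $1-y+y/r_1\le r_1^{-1/3}$. By (4.8), this part of the integral is negligible.

The remaining part is a superposition $E$ of polynomials $(\alpha+\beta t)^N$ with
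$$\alpha>0,\qquad\alpha+|\beta|=1,\qquad|\alpha-\tfrac12|\le2\omega,\qquad|\arg\beta|\in I.$$
The total variation of its weights is at most $e^{C\eta N}M(1)$.

*Step 5: use of the hypothesis.* Let $\mathcal T$ be the set of $\tau$ with $|\ln|\tau||\le10\omega$ whose angle with the imaginary axis lies in $[\gamma/2,3\gamma]$. For $\tau\in\mathcal T$ in the upper half-plane,
$$|1-i\tau|\le(1-\gamma^2/40)(1+|\tau|),\qquad|\tau-i|^3=O(\gamma^{9/4}).$$
For small $\gamma$, condition (4.3) and complex conjugation therefore give
$$|\langle F,(\alpha'+\beta't)^N\rangle|\le e^{-\gamma^2N/50}(|\alpha'|+|\beta'|)^NL(F)\qquad\text{if }\beta'/\alpha'\in\mathcal T.\tag{4.10}$$

The operator $T_x$ replaces a pair $(\alpha,\beta)$ occurring in $E$ by $((1-x)\alpha+x\beta,\ x\alpha+(1-x)\beta)$. The operator $U_\rho$ replaces it by $(\alpha,\rho\beta)$. Call the new pair $(\alpha',\beta')$; it always satisfies $|\alpha'|+|\beta'|\le1$. For a sufficiently small $x_0=x_0(\gamma)>0$, there are three cases.

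- If $x$ is within $x_0$ of 0 or 1, or $\rho$ is within $x_0$ of $\pm1$, then $\beta'/\alpha'\in\mathcal T$, and (4.10) applies.
- For other $x$, we have $|\alpha'|+|\beta'|\le1-c(\gamma)$ and $2/3\le|\beta'/\alpha'|\le3/2$. We take absolute values and use the definition of $L(F)$.
- For other $\rho$, the pairing is bounded by $\langle F,(\alpha+(1-x_0)|\beta|t)^N\rangle$.

In each case the pairing is at most $e^{-c(\gamma)N}L(F)$, with $c(\gamma)>0$ independent of $\eta$. Choose $\eta$ with $C\eta<c(\gamma)$. By (4.9) and Step 4, for all $0\le x\le1$ and $-1\le\rho\le1$,
$$|\langle F,T_x(M-M_+)\rangle|,\ \ |\langle F,U_\rho(M-M_+)\rangle|\ \le\ o(1)\,S(F).\tag{4.11}$$

*Step 6: conclusion.* Put $u=\langle F,M_+\rangle$ and $u'=\langle\hat F,M_+'\rangle$. Both are positive. Let $S$ be the larger of $S(F)$ and its analogue for $\hat F$ and $M'_+$. By (4.11) for both polynomials,
$$\langle F,T_xM_+\rangle\le\langle F,T_xM\rangle+o(S)=\langle\hat F,U_{1-2x}\hat M\rangle+o(S)\le u'+o(S).$$
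Likewise $\langle\hat F,T_xM_+'\rangle\le u+o(S)$. Maximizing over $x$ gives $S\le(1+o(1))\max\{u,u'\}$. Taking $x=0$ gives $|u-u'|=o(S)$. Hence $u/u'\to1$. ∎

## V. Upper bounds

### A. The optimal linear programming bound

Fix $\delta_x,\delta_z\in(0,1/2)$, and let $d_x=\lceil\delta_xn\rceil$ and $d_z=\lceil\delta_zn\rceil$. Take $g_x$ and $g_z$ from Lemma 4 for these two relative distances, with $\beta=1-\max\{\delta_x,\delta_z\}$. To handle degeneracy, we add to each function a small multiple of the transform of the other:
$$k_x=g_x+c_x\hat g_z,\qquad k_z=g_z+c_z\hat g_x .$$
Here the positive numbers $c_x,c_z$ are chosen so that
$$c_x\le n^{-3}\hat g_x(0),\qquad c_z\le n^{-3}\hat g_z(0),\qquad c_xc_z=\min\{1,\ n^{-6}\hat g_x(0)\hat g_z(0)\}.$$
Let $h(a,b)=k_x(a)k_z(b)$, and let $1_\square$ be the indicator of the box.

**Lemma 8.** We have $h(a,b)\le(c_xc_z)^{-1}\hat h(b,a)$. Moreover, uniformly over doubly positive $F$ on $\mathbb F_2^{2n}$,
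$$\langle F,h\rangle\le(1+o(1))\langle F,h1_\square\rangle.$$

*Proof.* Since $c_xc_z\le1$, we have $k_x\le\hat k_z/c_z$ and $k_z\le\hat k_x/c_x$. This proves the first assertion.

The function $F_1(a)=\sum_bF(a,b)k_z(b)$ is doubly positive. We bound the contribution of $|a|\ge\delta_xn$ to $\langle F,h\rangle=\langle F_1,k_x\rangle$ in three parts.

- The term $g_x$ contributes $o(1)\langle F,h\rangle$, by Lemma 4(1).
- So does the term $c_x\hat g_z$ at weights above $(1-\delta_x)n$, by Lemma 4(2).
- At the remaining weights, $c_x\hat g_z$ contributes at most $2(n+1)^2n^{-3}\langle F_1,g_x\rangle$. This follows from Lemma 4(3) and $c_x\sum\hat g_z\le n^{-3}\sum g_x$.

The same argument applies to $|b|\ge\delta_zn$. ∎

**Theorem 9 (Optimal Linear Programming Bound).** For $\delta_x,\delta_z\in(0,1/2)$,
$$\lim_{n\to\infty}\frac1n\log\max\{1,\kappa_n(d_x,d_z)\}=\max\{0,\ J(\delta_x)+J(\delta_z)-1\}.$$
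In particular, every $((n,K,d_z/d_x))$ code satisfies
$$\frac{\log K}{n}\le\max\{0,\ J(\delta_x)+J(\delta_z)-1\}+o(1).$$
If $J(\delta_x)+J(\delta_z)<1$, then $K=1$ for all large $n$.

*Proof.* The doubly positive functions form the intersection of two self-dual polyhedral cones, so their dual cone is the sum of these two cones. By Lemma 8,
$$(1+o(1))\,h1_\square-h=f_1+f_2,\qquad\hat f_1\ge0,\quad f_2\ge0.$$
By averaging, we may assume that $f_1$ and $f_2$ depend only on $(|a|,|b|)$. The function $f=h+f_1$ satisfies $\hat f\ge\hat h$ and $f\le(1+o(1))h1_\square$. It therefore meets the conditions of Lemma 1 with
$$\kappa=\frac{1+o(1)}{c_xc_z}\le(1+o(1))\max\big\{1,\ n^62^{n(J(\delta_x)+J(\delta_z)-1+4\varepsilon)}\big\}.$$
Since $\varepsilon>0$ is arbitrary, this proves the upper bounds and the last assertion.

Conversely, let $F$ be the tensor product of optimal solutions for $\mathrm{LP}_n(d_x)$ and $\mathrm{LP}_n(d_z)$. Every $f$ in Lemma 1 satisfies
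$$\kappa\hat f(0,0)\ge f(0,0)\ge\langle F,f\rangle=\langle\hat F,\hat f\rangle\ge2^{-n}\mathrm{LP}_n(d_x)\mathrm{LP}_n(d_z)\,\hat f(0,0).$$
This is the matching lower bound. ∎

**Corollary 10.** For codes with $K\ge2$, inequality (1.1) holds for all fixed $\delta_x,\delta_z\in(0,1/2)$. Every such code also satisfies
$$\min\{d_x,d_z\}\le\Big(\frac12-\frac1\pi+o(1)\Big)n .$$

*Proof.* Use $J(\delta)\le H(\frac12-\sqrt{\delta(1-\delta)})$ from [5], and $J(\delta)<1/2$ for $\delta>\delta_*$ from [9]. ∎

### B. The limit of the MacWilliams constraints

By Corollary 10, every code with $K\ge2$ has an undetectable error with $w_X+w_Z\le(1-2/\pi+o(1))n$. The next theorem shows that the MacWilliams constraints cannot improve either this constant or the one in Corollary 10, even when complete weight enumerators are used. Its proof applies Salmon's mass concentration argument [9].

**Theorem 11.** Let $0<\delta<\delta_*$. For large $n$, there are functions $A$ and $A^\perp$ that satisfy (2.1) with $K=2$ and vanish whenever $0<|a|+|b|\le2\delta n$.

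*Proof.* Put $N=2n$. Let $M$ be a real polynomial of degree at most $N$, and let $\Sigma=\sum_w(|m_w|+|\hat m_w|)$, where the $\hat m_w$ are the coefficients of $\hat M$. On the unit circle and on the imaginary axis, $|M|\le2^{-N/2}\Sigma\,e^{Ns}$. The maximum principle on $\Omega$ and $-\Omega$, together with Lemma 5, gives
$$|M(t)|\le\Sigma\,e^{N(\Psi(|t|)-\Psi(1))}\qquad(|t|\le1).$$
The same holds for $\hat M$. Since $\Psi'(1)=\delta_*>\delta$, Cauchy's estimate on a circle of radius slightly below 1 yields
$$\sum_{w\le\delta N}(|m_w|+|\hat m_w|)\le e^{-cN}\sum_{w>\delta N}(|m_w|+|\hat m_w|).$$

By the Hahn–Banach theorem, there are real numbers $g_w,g'_w$ of modulus at most $e^{-cN}$ such that, for all $M$,
$$\sum_{w\le\delta N}\big(m_w-\tfrac12\hat m_w\big)=\sum_{w>\delta N}\big(g_w'\hat m_w-g_wm_w\big).$$
Set $g_w=1$ and $g'_w=\frac12$ for $w\le\delta N$. The radial functions with these values satisfy $\langle g,M\rangle=\langle g',\hat M\rangle$ for all $M$, so $\hat g=g'$. Then
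$$A^\perp=1_{\{0\}}+2^{1-n}(1-g),\qquad A=1_{\{0\}}+2^{-n}\big(\tfrac12-g'\big)$$
have the required properties. ∎

### C. A bound beyond the MacWilliams constraints

**Theorem 12.** There are absolute constants $c>0$ and $n_0$ such that every qubit code of length $n\ge n_0$ and dimension $K\ge2$ has an undetectable error $e$ with
$$w_X(e)+w_Z(e)\le\Big(1-\frac2\pi-c\Big)n .$$

*Proof.* Passing to a subcode, we may assume $K=2$. Put $N=2n$. By (2.1), restricted to the points $(v,v)$, both $L(A)$ and $L(A^\perp)$ are at least $2^{-n-1}\Lambda$. Since $\Lambda\ge1$, Theorem 2 shows that $A$ and $A^\perp$ satisfy (4.3) with an absolute constant $C_0$. Their Fourier transforms do too, by (2.1).

Take $\delta<\delta_*$ and $\ell$ from Theorem 7. Append fewer than $\ell$ qubits in a fixed state so that $\ell$ divides $N$. An error on the longer code is detectable whenever its restriction to the original qubits is.

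Suppose that every error with $w_X+w_Z\le\delta N$ is detectable. Then
$$u:=\langle A,M_+\rangle=\langle A^\perp,M_+\rangle>0,\qquad u':=\langle A,M'_+\rangle=\langle A^\perp,M'_+\rangle>0.$$
Theorem 7 applied to $A^\perp$ gives $u=(2+o(1))u'$. Applied to $A$, it gives $u=(\frac12+o(1))u'$. These are incompatible for large $n$. Since $2\delta<1-2/\pi$, the theorem follows. ∎

**Remark 13.** Theorem 12 concerns the sum $w_X+w_Z$. We have not proved the corresponding strict improvement for $\min\{d_x,d_z\}$ in Corollary 10. Theorem 11 concerns the constraints (2.1); it makes no claim about programs that add shadow or semidefinite constraints.
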